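# A Short Proof of Convergence for Arbitrarily Compressed Push-Sum over Directed Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Toghani and Uribe showed that push-sum with compressed messages reaches average consensus at a linear rate over a directed network, for every compression ratio. We give a short proof of their theorem, with the same stepsize and better constants. It consists of one potential function that contracts in every round by the triangle inequality. The same potential yields their guarantees for strongly convex, convex, and non-convex stochastic optimization. By a separate argument, we confirm their conjecture that the consensus rate can be made linear in both the compression ratio and the spectral gap.

## I. Introduction

Consider $n$ agents that communicate along the edges of a directed graph and wish to solve

$$
f^\star:=\min_{x\in\mathbb R^d}\Big[f(x):=\frac1n\sum_{i=1}^n f_i(x)\Big],\qquad f_i(x):=\mathbb E_{\xi_i}\tilde f_i(x,\xi_i),
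\tag{1}
$$

where only agent $i$ has access to $f_i$. The basic instance is average consensus, in which every agent must learn the mean of the initial vectors $x_i(0)$.

With exact messages, push-sum [2] solves this instance. With compressed messages and a symmetric mixing matrix, CHOCO-Gossip [3] solves it for any compression ratio. Its analysis, refined in [4], [5], is a one-step Lyapunov argument. That argument uses the fact that mixing contracts disagreement in the Euclidean norm, which can fail for column stochastic matrices.

For directed graphs, Taheri et al. [6] proved convergence under mild compression, and Toghani and Uribe [1] removed that restriction. The proof in [1] is the only one we know of their theorem. It bounds the powers of a damped mixing matrix by binomial expansion, unrolls the iteration into a convolution, and runs an induction over the whole history. It then verifies a nonlinear inequality in the stepsize and evaluates a second convolution. For optimization, the induction is repeated with squared errors. *Our aim is to replace all of these steps by one inequality about a single round.*

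We measure the disagreement of a state by the best constant with which that state obeys the mixing bound. This is the classical extremal norm construction of Rota and Strang [7]. Adapted norms were used for compression over directed graphs by Song et al. [8], who analyze a different algorithm with unbiased compressors through five coupled error terms. Combining disagreement and compression error in one potential follows [3], and reusing the potential for optimization follows [9]. Our contributions are the following:

- We prove the consensus theorem [1, Theorem 1] from a one-round contraction. The resulting bound holds in mean square and has a smaller prefactor.
- We derive the optimization results [1, Lemma 1 and Theorems 2–4] from the same contraction.
- We show that a stepsize proportional to the compression ratio is admissible, which gives the rate conjectured in [1].

Section II describes the setting and recalls the theorem to be proved. Section III contains the proofs, and Section IV concludes.

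**Notation:** We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\mathbf 1$ for the all-ones vector. An $n\times d$ matrix $V$ has rows $v_i^\top$ with mean $\bar v^\top$, and $\overline V:=\mathbf 1\bar v^\top$. For a random matrix $V$, let

$$|V|:=\big(\mathbb E\|V\|_F^2\big)^{1/2}.$$

This is a norm, it dominates $\mathbb E\|V\|_F$, and $|AV|\le\|A\|\,|V|$ for deterministic $A$. We use the convention $0^0=1$.

## II. Problem Setup, Algorithm, & Results

The setting is that of [1]. We exclude the trivial network $n=1$.

**⋄ Communication Network:** The mixing matrix $W$ is column stochastic, and $\beta:=\|W-I\|$. There are a stochastic vector $\phi$ with $W\phi=\phi$ and constants $\delta\in(0,1]$ and $C,\kappa>0$ such that, with $P:=\phi\mathbf 1^\top$,

$$
[W^k\mathbf 1]_i\ge\kappa,\qquad \|W^k-P\|\le C(1-\delta)^k\qquad\text{for all }i\text{ and }k\ge0.
\tag{2}
$$

In particular, $WP=PW=P$.

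**⋄ Compression Operator:** The map $Q$ may be random and biased. For some $\omega\in(0,1]$, it satisfies

$$
\mathbb E\|Q(x)-x\|^2\le(1-\omega)\|x\|^2\qquad\text{for all }x\in\mathbb R^d.
\tag{3}
$$

It acts on matrices row by row, with fresh randomness at every call.

**⋄ Algorithm:** Start from $\hat X(0)=0$, $y(0)=\mathbf 1$, and $U(0)=Z(0)=X(0)$. Given a consensus stepsize $\gamma\in(0,1]$, the iteration analyzed in [1] is

$$
\begin{aligned}
\hat X(t+1)&=\hat X(t)+Q\big(X(t)-\hat X(t)\big),\\
U(t+1)&=X(t)+\gamma(W-I)\hat X(t+1),\\
y(t+1)&=Wy(t),\qquad z_i(t+1)=u_i(t+1)/y_i(t+1),\\
x_i(t+1)&=u_i(t+1)-\eta\nabla\tilde f_i\big(z_i(t+1),\xi_{i,t+1}\big).
\end{aligned}
\tag{4}
$$

Consensus is the case $\eta=0$, in which $U(t)=X(t)$. Column stochasticity gives $\overline U(t+1)=\overline X(t)$.

**⋄ Assumptions & Highlights of the Results:** Theorem 1 of [1] states that, for $\eta=0$ and $\gamma=\gamma_0$,

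$$
\mathbb E\|Z(t)-\overline X(0)\|_F\le\frac{4nC(1+\beta C)\|X(0)\|_F}{\kappa\delta}\Big(1-\frac{\gamma_0\omega\delta}{4}\Big)^t,
\tag{5}
$$

where

$$
\gamma_0:=\frac{2\omega\delta}{8\beta\delta+4\beta^2C+4\omega\delta^2}=\frac{\omega/2}{2\beta+\beta^2C/\delta+\omega\delta}.
\tag{6}
$$

Table I compares (5) with our bounds, which need only (2) and (3).

*Table I: Consensus bounds. Prefactors are in units of $\|X(0)\|_F/\kappa$.*

| Result | Stepsize | Prefactor | Factor per round |
|---|---|---|---|
| [1, Theorem 1] | $\gamma=\gamma_0$ | $4nC(1+\beta C)/\delta$ | $1-\gamma\omega\delta/4$ |
| Theorem 1 | $\gamma\le\gamma_0$ | $3C$ | $1-\gamma\omega\delta/2$ |
| Theorem 3 | $\gamma\le\omega/(24C)$ | $18C/\sqrt{\gamma\delta^3}$ | $\sqrt{1-\gamma\delta}$ |

For optimization, the stochastic gradients are unbiased and are sampled independently across agents and rounds. We also use the following conditions from [1].

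**Assumption 1 (Bounded Moments).** For all $i$ and $x$, $\mathbb E\|\nabla\tilde f_i(x,\xi_i)-\nabla f_i(x)\|^2\le\sigma^2$ and $\mathbb E\|\nabla\tilde f_i(x,\xi_i)\|^2\le G^2$.

**Assumption 2 (Smoothness).** Every $\nabla f_i$ is $L$-Lipschitz.

## III. Convergence Analysis

Let $N(V)$ be the least $a\ge0$ such that

$$|(W^k-P)V|\le a(1-\delta)^k\qquad\text{for all }k\ge0.$$

Then $N$ is a seminorm, and

$$
|V-PV|\le N(V)\le C|V|,\qquad N(WV)\le(1-\delta)N(V).
\tag{7}
$$

These inequalities follow, in order, from the case $k=0$, from (2), and from shifting $k$ by one. Applying them to any $V$ with $PV=0$ and $|V|=1$ gives

$$
C\ge1,\qquad \delta\le N(V)-N(WV)\le N(V-WV)\le\beta C.
\tag{8}
$$

**Proposition 1 (One Round).** *For $\theta\in(0,1)$, let $r:=1-(1-\theta)\gamma\delta$ and*

$$\Phi(X,\hat X):=N(X)+\frac{\theta\delta}{\beta}\,|X-\hat X|.$$

*Suppose that*

$$
\Big(1-\frac\omega2\Big)\Big(1+\gamma\beta+\frac{\gamma\beta^2C}{\theta\delta}\Big)\le r.
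\tag{9}
$$

*Then $\Phi\big(U(t+1),\hat X(t+1)\big)\le r\,\Phi\big(X(t),\hat X(t)\big)$ for all $t\ge0$.*

*Proof of Proposition 1.* Write $X,\hat X$ for the values at time $t$, and $U^+,\hat X^+$ for those at time $t+1$. Let $E:=\hat X^+-X$ be the compression error. By (3) and $\sqrt{1-\omega}\le1-\omega/2$,

$$
|E|\le(1-\omega/2)\,|X-\hat X|.
\tag{10}
$$

As in [1], [3], we substitute $\hat X^+=X+E$ into (4):

$$
\begin{aligned}
U^+&=(1-\gamma)X+\gamma WX+\gamma(W-I)E,\\
U^+-\hat X^+&=\gamma(W-I)(X-PX)+\gamma(W-I)E-E.
\end{aligned}
$$

The triangle inequality and (7) give

$$
\begin{aligned}
N(U^+)&\le(1-\gamma\delta)N(X)+\gamma\beta C\,|E|,\\
|U^+-\hat X^+|&\le\gamma\beta N(X)+(1+\gamma\beta)\,|E|.
\end{aligned}
\tag{11}
$$

Adding $\theta\delta/\beta$ times the second line to the first, we obtain

$$
\Phi(U^+,\hat X^+)\le rN(X)+\frac{\theta\delta}{\beta}\Big(1+\gamma\beta+\frac{\gamma\beta^2C}{\theta\delta}\Big)|E|.
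$$

By (9) and (10), this is at most $r\,\Phi(X,\hat X)$. ∎

**Theorem 1 (Consensus).** *Let $\omega\in(0,1]$ and $\eta=0$. For every $\gamma\in(0,1]$ with $\gamma\le\gamma_0$, the iterates of (4) satisfy*

$$
|Z(t)-\overline X(0)|\le\frac{3C\|X(0)\|_F}{\kappa}\Big(1-\frac{\gamma\omega\delta}{2}\Big)^t.
$$

*For $\gamma=\gamma_0$, this implies (5).*

*Proof of Theorem 1.* Take $\theta=1-\omega/2$, so that $r=1-\gamma\omega\delta/2$. By (6), the left side of (9) is at most

$$1-\frac\omega2+\gamma\Big(\beta+\frac{\beta^2C}{\delta}\Big)\le1-\gamma\omega\delta\le r.$$

By (7) and (8), the initial potential is at most $2C\|X(0)\|_F$. Proposition 1 therefore gives

$$|X(t)-PX(t)|\le2C\|X(0)\|_F\,r^t.$$

It remains to divide by the weights, as is usual for push-sum [10]. For any $\eta$, the matrix

$$U(t)-W^t\overline U(t)=\big(U(t)-PU(t)\big)-(W^t-P)\overline U(t)$$

has rows $y_i(t)\,(z_i(t)-\bar u(t))^\top$. Hence, by (2),

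$$
\kappa\,|Z(t)-\overline U(t)|\le|U(t)-PU(t)|+C(1-\delta)^t\,|\overline U(t)|.
\tag{12}
$$

For $\eta=0$, we have $U(t)=X(t)$ and $\overline U(t)=\overline X(0)$. Since $|\overline X(0)|\le\|X(0)\|_F$ and $1-\delta\le r$, the right side of (12) is at most $3C\|X(0)\|_F\,r^t$. ∎

This completes the proof of the main theorem.

The restriction $\gamma\le1$ is part of the algorithm in [1] and is used in the proof there. Formula (6) can exceed $1$, and (5) may then fail. For example, take

$$\phi=(1/3,2/3)^\top,\quad W=(1-\delta)I+\delta P,\quad C=\|I-P\|,\quad \omega=1,\quad X(0)=\mathbf 1.$$

Here $c:=\gamma_0\delta=1/(2+4C+2C^3)$ does not depend on $\delta$. Running (4) with $\gamma_0$ gives $X(t)-y(t)=[(1-c)^t-(1-\delta)^t](I-P)\mathbf 1$, which violates (5) for large $t$ if $\delta<c/4$. Whenever $\gamma_0>1$, Theorem 1 applies with $\gamma=1$.

We now turn to optimization, where each gradient step adds a bounded amount to the same potential. Define

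$$
\gamma_1:=\frac{\omega\delta}{12\beta(\beta+1)(C+1)},\qquad K:=\frac{C^2(C+1)^2\beta^2(\beta+1)^2G^2}{\omega^2\delta^4\kappa^2}.
$$

The stepsize $\gamma_1$ is the one used in [1]. By (8), $\gamma_1\le1/12$.

**Lemma 1.** *Let $X(0)=0$ and $\gamma=\gamma_1$. Under Assumption 1, for all $t\ge0$,*

$$|Z(t+1)-\overline X(t)|^2\le576\,nK\eta^2.$$

*Proof of Lemma 1.* By (8) and $\delta\le1$, we have $\beta\delta+4\beta^2C+\delta^2\le4\beta(\beta+1)(C+1)$. Thus $\gamma(\beta+4\beta^2C/\delta+\delta)\le\omega/3$, and (9) holds with $\theta=1/4$ and $r=1-3\gamma\delta/4$.

A gradient step has norm at most $b:=\eta\sqrt nG$, so it increases $\Phi$ by at most $5Cb/4$. Since $\Phi$ starts at zero, it never exceeds $5Cb/(4(1-r))=5Cb/(3\gamma\delta)$.

Also, $|\overline U(t+1)|=|\overline X(t)|\le tb$, and $t(1-\delta)^{t+1}\le\sum_{k<t}(1-\delta)^k\le1/\delta$. Now (12) gives

$$\kappa\,|Z(t+1)-\overline X(t)|\le\frac{5Cb}{3\gamma\delta}+\frac{Cb}{\delta}\le\frac{2Cb}{\gamma\delta}.$$

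Squaring proves the claim. ∎

This is [1, Lemma 1] with $576$ in place of $1632$. The optimization rates follow by treating the mean iterate as a gradient method with an inexact oracle, in the spirit of [11]. We include this standard step so that the constants can be checked.

**Theorem 2 (Stochastic Optimization).** *Let $X(0)=0$ and $\gamma=\gamma_1$, and let Assumptions 1 and 2 hold. For $p\in(0,1]$, put $S:=\sum_{t<T}p^t$ and $x_p:=S^{-1}\sum_{t<T}p^{T-1-t}\bar x(t)$. In (i) and (ii), let $x^\star$ minimize $f$.*

*(i) If every $f_i$ is $\mu$-strongly convex, $T\ge64L^2/\mu^2$, $\eta=\frac{2\log T}{\mu T}$, and $p=1-\frac{\log T}{T}$, then*

$$\mathbb Ef(x_p)-f^\star\le\frac{2\sigma^2\log T}{\mu nT}+\frac{\mu\|x^\star\|^2}{4T}+\frac{3456\,LK(\log T)^2}{\mu^2T^2}.$$

*(ii) If every $f_i$ is convex, $T\ge n$, $\eta=\frac{\sqrt n}{4L\sqrt T}$, and $p=1$, then*

$$\mathbb Ef(x_p)-f^\star\le\frac{8L^2\|x^\star\|^2+\sigma^2}{4L\sqrt{nT}}+\frac{54\,nK}{LT}.$$

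*(iii) If $T\ge n$ and $\eta=\frac{\sqrt n}{L\sqrt T}$, then*

$$\frac1T\sum_{t<T}\mathbb E\|\nabla f(\bar x(t))\|^2\le\frac{2L(f(0)-f^\star)+\sigma^2}{\sqrt{nT}}+\frac{576\,nK}{T}.$$

*Proof of Theorem 2.* Abbreviate $\bar x=\bar x(t)$ and $z_i=z_i(t+1)$, and set

$$g:=\frac1n\sum_i\nabla f_i(z_i),\qquad \psi:=\frac1n\sum_i\|z_i-\bar x\|^2.$$

Lemma 1 gives $\mathbb E\psi\le576K\eta^2$. The iterate $\bar x(t+1)$ equals $\bar x-\eta g$ plus conditionally centered noise with second moment at most $\eta^2\sigma^2/n$.

For (iii), smoothness, $\eta L\le1$, and $\|g-\nabla f(\bar x)\|^2\le L^2\psi$ give

$$\mathbb Ef(\bar x(t+1))\le\mathbb E\Big[f(\bar x)-\frac\eta2\|\nabla f(\bar x)\|^2+\frac{\eta L^2}{2}\psi\Big]+\frac{L\eta^2\sigma^2}{2n}.$$

Summing over $t$ proves (iii).

We treat (i) and (ii) together, with $\mu=0$ in (ii). In both cases, $p=1-\eta\mu/2$ and $\eta\mu\le\eta L\le1/4$. Fix a point $v$. Expanding at $z_i$, bound $f_i(\bar x)$ above by smoothness and $f_i(v)$ below by $\mu$-strong convexity. Since $\|v-z_i\|^2\ge\frac23\|v-\bar x\|^2-2\|z_i-\bar x\|^2$, averaging over $i$ gives

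$$f(\bar x)-f(v)\le\langle g,\bar x-v\rangle-\frac\mu3\|\bar x-v\|^2+\frac{3L}{2}\psi.$$

Choose $v=x^\star+\eta g$, for which smoothness gives $f(v)\le f^\star+\frac\eta2\|g\|^2$. Completing the square,

$$2\eta\big(f(\bar x)-f^\star\big)\le\|\bar x-x^\star\|^2-\Big(1+\frac{2\eta\mu}{3}\Big)\|\bar x-\eta g-x^\star\|^2+3\eta L\psi.$$

Let $a_t:=\mathbb E\|\bar x(t)-x^\star\|^2$. As $1/p\le1+2\eta\mu/3\le2$, we get

$$2\eta\big(\mathbb Ef(\bar x)-f^\star\big)\le a_t-\frac{a_{t+1}}{p}+\frac{2\eta^2\sigma^2}{n}+1728\,LK\eta^3.$$

Sum with weights $p^{T-1-t}$ and apply Jensen's inequality:

$$\mathbb Ef(x_p)-f^\star\le\frac{p^{T-1}\|x^\star\|^2}{2\eta S}+\frac{\eta\sigma^2}{n}+864\,LK\eta^2.$$

This proves (ii). In (i), $2\eta S=4(1-p^T)/\mu$, so it suffices to show $p^{T-1}\le1/(T+1)$. Put $u:=(\log T)/T$. Since $T\ge64$, we have $u\ge4/T$, and

$$(T-1)\log\frac1p\ge(T-1)\,u\Big(1+\frac u2\Big)\ge\Big(1+\frac1{2T}\Big)\log T\ge\log(T+1).\qquad∎$$

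Theorem 2 has the hypotheses and stepsizes of [1, Theorems 2–4], and each of its terms is at most the corresponding term there.

Finally, Toghani and Uribe conjectured that the consensus rate can be made linear in $\omega\delta$, as it is for symmetric matrices [4]. We confirm this with a small-gain argument [12], which none of the preceding proofs require. Exponentially weighted small-gain arguments appear in decentralized optimization in [13], and resolvents appear in the analysis of a compressed diffusion method in [14].

**Theorem 3 (Consensus with a Larger Stepsize).** *Let $\eta=0$ and $0<\gamma\le\omega/(24C)$. Then*

$$|Z(t)-\overline X(0)|\le\frac{18C\|X(0)\|_F}{\kappa\sqrt{\gamma\delta^3}}\,(1-\gamma\delta)^{t/2}.$$

*Proof of Theorem 3.* Let $s:=\sqrt{1-\gamma\delta}$, so that $\gamma\delta/2\le1-s\le\gamma\le\omega/24$. Define

$$E(k):=\hat X(k+1)-X(k),\qquad \Delta(k):=X(k+1)-X(k)=\gamma(W-I)\big(X(k)+E(k)\big).$$

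Fix $t$. We may assume that messages are exact after round $t$, since this preserves (10) and does not change $Z(t)$. Then $E(k)$ is eventually zero. By (11), $|X(k)-PX(0)|$ and $|\Delta(k)|$ are $O(s^{2k})$.

For $V\in\{E,\Delta\}$ and complex $\zeta$ with $|\zeta|=s$, the series

$$\|V\|_s^2:=\sum_{k\ge0}s^{-2k}|V(k)|^2,\qquad \widetilde V(\zeta):=\sum_{k\ge0}\zeta^{-k}V(k)$$

therefore converge. By Parseval's identity, $\|V\|_s^2$ is the mean of $|\widetilde V(\zeta)|^2$ over this circle.

*From steps to errors.* By (10), $|E(0)|\le\|X(0)\|_F$ and $|E(k+1)|\le(1-\omega/2)|E(k)|+|\Delta(k)|$. Hence

$$
\frac\omega3\|E\|_s\le\Big(s-1+\frac\omega2\Big)\|E\|_s\le\|X(0)\|_F+\|\Delta\|_s.
\tag{13}
$$

*From errors to steps.* Write $\zeta=1-\gamma+\gamma\lambda$ and $m:=|\lambda-1|$, so that $m\ge(1-s)/\gamma\ge\delta/2$. Multiply the recursion

$$\Delta(k+1)-\Delta(k)=\gamma(W-I)\big(\Delta(k)+E(k+1)-E(k)\big)$$

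by $\zeta^{-k}$, sum over $k$, and insert the value of $\Delta(0)$. This gives

$$
(\lambda I-W)\widetilde\Delta=(W-I)\big(\zeta X(0)+\gamma(\lambda-1)\widetilde E\big).
\tag{14}
$$

Expanding $|\zeta|^2=1-\gamma\delta$ shows that

$$
|\lambda|^2=1-\delta+(1-\gamma)m^2.
\tag{15}
$$

In particular $|\lambda|>1-\delta$, so $R:=\sum_{k\ge0}\lambda^{-k-1}(W^k-P)$ converges and satisfies $R(\lambda I-W)=I-P$. By (2) and (15),

$$\|RW\|\le\frac{C}{|\lambda|-(1-\delta)}\le\frac{2C|\lambda|}{|\lambda|^2-(1-\delta)^2}\le\frac{2C|\lambda|}{(1-\gamma)m^2}.$$

Since $\lambda R(W-I)=(\lambda-1)RW-(I-P)$, a second use of (15) yields

$$m\,\|R(W-I)\|\le\frac{2C}{1-\gamma}+\frac{C}{\sqrt{1-\gamma}}\le4C.$$

Multiply (14) by $R$ and use $P\widetilde\Delta=0$. Parseval's identity then gives

$$
\|\Delta\|_s\le\frac{8C}{\delta}\|X(0)\|_F+4C\gamma\,\|E\|_s.
\tag{16}
$$

*Combining the bounds.* As $12C\gamma/\omega\le1/2$, inequalities (13) and (16) imply $\|\Delta\|_s\le17C\|X(0)\|_F/\delta$. By Cauchy–Schwarz,

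$$|X(t)-PX(t)|\le\sum_{k\ge t}|\Delta(k)|\le\frac{s^t\,\|\Delta\|_s}{\sqrt{\gamma\delta}}.$$

The theorem follows from (12) and $1-\delta\le s$. ∎

With $\gamma=\omega/(24C)$, the factor per round is at most $1-\omega\delta/(48C)$, which is the conjectured dependence.

## IV. Conclusions

When disagreement is measured in the seminorm defined by the mixing bound, compressed push-sum has a potential that contracts in every round. This fact gives the consensus and optimization theorems of [1] with their original stepsizes and with constants that are no worse. A separate resolvent estimate shows that the consensus stepsize need not shrink with the spectral gap. Both arguments use a fixed mixing matrix, and we have not addressed time-varying networks.
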